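# Gaussian copula models that are adaptive everywhere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a semiparametric Gaussian copula model can be adaptive at all of its parameter values, so that ranks are asymptotically as informative as data with known margins. In dimension $p\le 3$ it cannot. In higher dimensions, factor models with equally strong factors and given uniquenesses have this property, with up to $\lfloor (p-2)^2/4\rfloor$ parameters. No adaptive model has more than $\lfloor p^2/4\rfloor$ parameters. Asymptotically, therefore, one half of the correlations can be left free, and no more. If the latent variances may depend on the parameter, the maximum is exactly $\lfloor p^2/4\rfloor$. We also determine the parameters that can be estimated adaptively in the unrestricted model: they are the functions of the tetrad ratios of the partial correlations. The underlying invariance explains the efficiency of the pseudo-likelihood estimator in factor and graphical models.

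## 1. Introduction

A random vector $\mathbf X=(X_1,\dots,X_p)'$ with absolutely continuous margins $F_1,\dots,F_p$ has a Gaussian copula if the variables $\Phi^{-1}(F_j(X_j))$ are jointly normal. In a structured model, their correlation matrix $R(\theta)$ depends on a parameter $\theta\in\mathbb R^k$, and the margins are nuisance parameters. The information for $\theta$ drops from $I(\theta)$, when the margins are known, to $I^*(\theta)$, when they are not. The model is adaptive at $\theta$ if the two coincide [Bickel (1982)].

For $p=2$, Klaassen and Wellner (1997) found $I^*(\theta)$, which is smaller than $I(\theta)$ except at independence. Hoff, Niu and Wellner (2014) showed for general $p$ that unknown margins cost exactly as much as unknown variances in the normal model. Segers, van den Akker and Werker (2014), henceforth SAW, constructed a rank-based estimator that attains this bound. They also proved that a model is adaptive at $\theta$ if and only if
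$$
\operatorname{diag}\bigl(R(\theta)^{-1}\,\partial R(\theta)/\partial\theta_m\bigr)=0,\qquad m=1,\dots,k. \tag{1.1}
$$
Apart from independence, they found (1.1) to hold only at one point of an artificial trivariate model, and they regarded adaptivity as exceptional.

Later work has been geometric. The efficient information of the unrestricted model is, up to a factor, the quotient-affine metric of David and Gu (2019) and Thanwerdas and Pennec (2021); see Kuketayev (2026) and Archakov and Hansen (2026). We know of no Gaussian copula model in the literature that is shown to be adaptive on an open set of parameters.

Since $\theta$ is unknown, adaptivity at a single point is of little use. We therefore read (1.1) as a system of differential equations for the model. Does it have solutions, and how many parameters can they have? At a given correlation matrix, (1.1) imposes at most $p$ conditions on $p(p-1)/2$ directions, which suggests that nearly all correlations could be left free. The true fraction is one half. If $k_p$ is the largest number of parameters of a model that is adaptive everywhere, then
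$$
\lfloor (p-2)^2/4\rfloor\le k_p\le\lfloor p^2/4\rfloor .
$$
The lower bound comes from factor models, in which the pseudo-likelihood estimator of Genest, Ghoudi and Rivest (1995) attains the Cramér–Rao bound for known margins. The upper bound holds for a wider notion of adaptivity, in which the latent variances may depend on $\theta$, and for that notion it is attained.

One may also keep the model unrestricted and ask which functions of $R$ can be estimated adaptively. Here the naive count is correct: there are $p(p-3)/2$ functionally independent ones, and we identify them all.

Section 2 recalls the information bounds and defines the two notions of adaptivity. Adaptive models are the subject of Section 3 and adaptive parameters that of Section 4. Section 5 contains examples, and Section 6 lists what remains open. The two longer proofs are in the Appendices.

## 2. Information bounds and adaptivity

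### 2.1. Assumptions and notation

Throughout, a *model* is a parametrization with the following properties, which are those of Assumption 2.1 in SAW.

**Assumption 2.1.** The set $\Theta\subset\mathbb R^k$, $k\ge1$, is open and nonempty. The map $\theta\mapsto R(\theta)$ into the positive definite $p\times p$ correlation matrices is injective and $C^1$. Its partial derivatives $\dot R_1,\dots,\dot R_k$ are linearly independent at every $\theta$.

We write $S=R^{-1}$ and often suppress $\theta$. The letter $B$ always denotes a diagonal matrix, $D$ a positive diagonal matrix, and $\operatorname{diag}(A)$ the diagonal part of $A$. A symmetric matrix is *hollow* if its diagonal vanishes.

For positive definite $\Sigma$, equip the symmetric matrices with the Fisher inner product, and consider the space of changes of scale:
$$
\langle A,C\rangle_\Sigma=\tfrac12\operatorname{tr}(\Sigma^{-1}A\Sigma^{-1}C),\qquad 
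\mathcal V_\Sigma=\{B\Sigma+\Sigma B: B\text{ diagonal}\}.
$$
We have
$$
\langle A,B\Sigma+\Sigma B\rangle_\Sigma=\operatorname{tr}(B\Sigma^{-1}A). \tag{2.1}
$$
Let $\operatorname{cor}(\Sigma)$ be the correlation matrix of $\Sigma$. The derivative of $\operatorname{cor}$ at $\Sigma$ has kernel $\mathcal V_\Sigma$. At a correlation matrix $R$, it is the projection onto the hollow matrices along $\mathcal V_R$. The image of $RBR$ under this projection is
$$
N_R(B)=RBR-\tfrac12(\tilde BR+R\tilde B),\qquad \tilde B=\operatorname{diag}(RBR). \tag{2.2}
$$

We use two published results.

**(F1)** The matrix $I(\theta)$ is the Gram matrix of $\dot R_1,\dots,\dot R_k$ for $\langle\cdot,\cdot\rangle_R$. The matrix $I^*(\theta)$ is the Gram matrix of their orthogonal projections onto $\mathcal V_R^\perp$. [Hoff, Niu and Wellner (2014), Theorem 4.1; SAW, Proposition 2.8 and Corollary 4.4, where a matrix $A$ corresponds to our $RAR$.]

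**(F2)** The pseudo-likelihood estimator is semiparametrically efficient at $\theta$ if and only if $N_R(\operatorname{diag}(\dot R_mS))$ lies in the span of $\dot R_1,\dots,\dot R_k$ for every $m$. [SAW, Theorem 4.1.]

### 2.2. Two notions of adaptivity

Giving the latent normal variables unit variance is a convention. Call $\Sigma(\theta)=D(\theta)R(\theta)D(\theta)$, with $D(\cdot)$ of class $C^1$, a *scaling* of the model. For any scaling, the observations can be written as $X_j=g_j(Y_j)$, with $\mathbf Y\sim N_p(0,\Sigma(\theta))$ and unknown increasing maps $g_j$.

A statistician who knows the $g_j$ has information $I_\Sigma(\theta)$, the Gram matrix of the $\dot\Sigma_m$ for $\langle\cdot,\cdot\rangle_\Sigma$. If $\Sigma=R$, this amounts to knowing the margins.

**Lemma 2.2.** *For every scaling, $I_\Sigma(\theta)-I^*(\theta)$ is positive semidefinite. It vanishes if and only if*
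$$
\operatorname{diag}(\Sigma^{-1}\dot\Sigma_m)=0,\qquad m=1,\dots,k. \tag{2.3}
$$

*Proof.* The map $A\mapsto D^{-1}AD^{-1}$ is an isometry from $\langle\cdot,\cdot\rangle_\Sigma$ to $\langle\cdot,\cdot\rangle_R$. It sends $\mathcal V_\Sigma$ onto $\mathcal V_R$, and $\dot\Sigma_m$ to $\dot R_m+B_mR+RB_m$, where $B_m=D^{-1}\dot D_m$. By (F1), $I_\Sigma-I^*$ is therefore the Gram matrix of the projections of the $\dot\Sigma_m$ onto $\mathcal V_\Sigma$. Now use (2.1). ∎

**Definition 2.3.** A model is *adaptive* if $I=I^*$ on all of $\Theta$. It is *adaptive after rescaling* if $I_\Sigma=I^*$ on all of $\Theta$ for some scaling $\Sigma$. The largest values of $k$ for which such models exist in dimension $p$ are denoted by $k_p$ and $\bar k_p$, respectively, with the value $0$ if there are none.

**Remark 2.4.** Adaptivity after rescaling means that a single $k$-parameter normal family is least favourable at all of its points. Equivalently, $\theta$ is everywhere orthogonal to $D$ in the model $N_p(0,D\Sigma(\theta)D)$, in the sense of Cox and Reid (1987).

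For $k=1$ this can always be arranged: choose $B(\theta)$ with $\dot R+BR+RB\perp\mathcal V_R$, and put $D=\exp\int B$. For vector parameters there is an integrability condition, as those authors point out.

## 3. Adaptive models

The following is our main result.

**Theorem 3.1.** *For every $p\ge2$,*
$$
\Bigl\lfloor\frac{(p-2)^2}{4}\Bigr\rfloor\le k_p\le\bar k_p=\Bigl\lfloor\frac{p^2}{4}\Bigr\rfloor .
$$
*In particular, $k_p/\binom p2\to1/2$ as $p\to\infty$.*

Sections 3.1 and 3.2 construct the models, and Section 3.3 gives the upper bound.

### 3.1. Equally strong factors

Fix $1\le q\le p-1$, a number $t>0$ and a positive diagonal matrix $\Psi$. Let $\mathcal F(q,t,\Psi)$ be the set of correlation matrices of the form
$$
R=\Psi+\Lambda\Lambda',\qquad \Lambda\in\mathbb R^{p\times q},\qquad \Lambda'\Psi^{-1}\Lambda=tI_q. \tag{3.1}
$$
The uniquenesses $\Psi$ are given, and all $q$ factors have the same signal-to-noise ratio. A matrix is *irreducible* if no permutation of the variables makes it block diagonal.

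**Proposition 3.2.**

(a) *Every model contained in $\mathcal F(q,t,\Psi)$ is adaptive.*

(b) *Near each of its irreducible elements, $\mathcal F(q,t,\Psi)$ is a smooth manifold of dimension $(q-1)(p-q-1)$.*

(c) *For all $q$ and $t$, there is a $\Psi$ for which irreducible elements exist.*

*Proof.* Put $P=t^{-1}\Psi^{-1/2}\Lambda\Lambda'\Psi^{-1/2}$. The elements of $\mathcal F(q,t,\Psi)$ are exactly the matrices $R=\Psi^{1/2}(I_p+tP)\Psi^{1/2}$, where $P$ is an orthogonal projection of rank $q$ with
$$
\operatorname{diag}(P)=(\Psi^{-1}-I_p)/t. \tag{3.2}
$$

(a) Since $S=\Psi^{-1/2}(I_p-\frac{t}{1+t}P)\Psi^{-1/2}$, we have
$$
\operatorname{diag}(S\dot R_m)=t\operatorname{diag}(\dot P_m)-\frac{t^2}{1+t}\operatorname{diag}(P\dot P_m).
$$
Differentiating $P^2=P$ gives $\operatorname{diag}(P\dot P_m)=\frac12\operatorname{diag}(\dot P_m)$, and $\operatorname{diag}(\dot P_m)=0$ by (3.2). Lemma 2.2 applies.

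(b) The projections of rank $q$ form a manifold of dimension $q(p-q)$. Its tangent vectors at $P$ are $WP-PW$ with $W$ skew-symmetric. The map $P\mapsto\operatorname{diag}(P)$ takes values in the $(p-1)$-dimensional affine space of diagonal matrices with trace $q$.

A diagonal $B$ annihilates the range of the derivative of this map if and only if $\operatorname{tr}(W(PB-BP))=0$ for all $W$, that is, if and only if $PB=BP$. For irreducible $P$, this forces $B$ to be scalar. The map is then a submersion at $P$, and its fibre has dimension $q(p-q)-(p-1)=(q-1)(p-q-1)$.

(c) Let $\iota$ be the vector of ones. Let $Q$ project onto a $(q-1)$-dimensional subspace of $\{z:\iota'z=0,\ z_p=0\}$. The last column of $P=\iota\iota'/p+Q$ has no zero entry, so $P$ is irreducible. Define $\Psi$ by (3.2). ∎

For constant diagonal, the dimension count in (b) is the one known for spherical tight frames [Dykema and Strawn (2006)]. From the formulas in the proof, the information matrix is
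$$
I^*_{mm'}=I_{mm'}=-\tfrac12\operatorname{tr}(\dot S_m\dot R_{m'})=\frac{t^2}{2(1+t)}\operatorname{tr}(\dot P_m\dot P_{m'}). \tag{3.3}
$$
No special estimator is needed to attain this bound.

**Corollary 3.3.** *In an adaptive model, the pseudo-likelihood estimator is efficient, with asymptotic covariance matrix $I^{-1}(\theta)$, at every $\theta$ and for all margins.*

*Proof.* The matrices in (F2) are zero by (1.1). ∎

### 3.2. A model for the matrix logarithm

The next model belongs to the matrix-logarithmic class of Chiu, Leonard and Tsui (1996). For $p=2$, its parameter is Fisher's $z$.

**Proposition 3.4.** *Let $1\le q\le p-1$ and*
$$
\Sigma(\theta)=\exp\begin{pmatrix}0&\theta\\ \theta'&0\end{pmatrix},\qquad\theta\in\mathbb R^{q\times(p-q)}.
$$
*Then $R(\theta)=\operatorname{cor}(\Sigma(\theta))$ satisfies Assumption 2.1, and $I_\Sigma=I^*$ everywhere.*

*Proof.* Let $J$ be diagonal, with $q$ entries $1$ followed by $p-q$ entries $-1$. Then $J\Sigma J=\Sigma^{-1}$, or $\Sigma J\Sigma=J$. Differentiation shows that $\Sigma J\dot\Sigma_m$ is skew-symmetric. Hence $\Sigma^{-1}\dot\Sigma_m=J(\Sigma J\dot\Sigma_m)$ has zero diagonal, which is (2.3).

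The exponential is a diffeomorphism from the symmetric to the positive definite matrices, so the $\dot\Sigma_m$ are linearly independent. They are orthogonal to $\mathcal V_\Sigma$, the kernel of the derivative of $\operatorname{cor}$. The $\dot R_m$ are thus linearly independent too.

Finally, suppose that $\Sigma$ and $D\Sigma D$ both belong to the family. Then
$$
D\Sigma^{-1}D=J(D\Sigma D)J=(D\Sigma D)^{-1}=D^{-1}\Sigma^{-1}D^{-1}.
$$
Comparing diagonals gives $D=I_p$. So $R(\cdot)$ is injective. ∎

### 3.3. The upper bound

Condition (2.3) refers to the coordinate axes, and this form is lost when one passes to a lower dimension. We therefore prove a more general statement, which is stable under induction.

**Proposition 3.5.** *Let $a_1,\dots,a_n,\alpha_1,\dots,\alpha_n\in\mathbb R^d$ satisfy $\sum_ja_j\alpha_j'=I_d$. Let $\Sigma$ be a $C^1$ immersion of a nonempty open subset of $\mathbb R^k$ into the positive definite $d\times d$ matrices. If, everywhere,*
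$$
\alpha_j'\Sigma^{-1}\dot\Sigma_m a_j=0\qquad\text{for all } j \text{ and } m, \tag{3.4}
$$
*then $k\le\lfloor d^2/4\rfloor$.*

*Outline of the proof.* For a suitable $j$, the vectors $\Sigma a_j$ and $\Sigma^{-1}\alpha_j$ have $2d$ coordinates, but (3.4) lets them depend on at most $d-1$ parameters. Holding them fixed determines $\Sigma$ on a plane and leaves a problem of the same kind in dimension $d-2$. Appendix A gives the full proof, including the case in which the plane degenerates.

The count $d-1$ is the classical bound for integral submanifolds of a contact structure. The recursion resembles the one in Mirzakhani's (1998) proof of Schur's theorem on commuting matrices.

*Proof of Theorem 3.1.* Clearly $k_p\le\bar k_p$. Take $q=\lfloor p/2\rfloor$. A chart of the manifold in Proposition 3.2 gives $k_p\ge(q-1)(p-q-1)=\lfloor(p-2)^2/4\rfloor$. Proposition 3.4 gives $\bar k_p\ge q(p-q)=\lfloor p^2/4\rfloor$.

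Conversely, any scaling $\Sigma$ is an immersion, because $R=\operatorname{cor}(\Sigma)$ is one. If it satisfies (2.3), then Proposition 3.5 applies with $d=p$ and $a_j=\alpha_j=e_j$, the canonical unit vectors. Hence $\bar k_p\le\lfloor p^2/4\rfloor$. ∎

**Remark 3.6.** Theorem 3.1 applies to every open subset of $\Theta$. In a model with more than $\lfloor p^2/4\rfloor$ parameters, the closed set of points of adaptivity is therefore nowhere dense. Moreover, the unrestricted model is adaptive after rescaling only for $p=2$.

### 3.4. Low dimensions and the determinant

The trivariate model in Example 5.6 of SAW cannot be modified so as to be adaptive on an interval.

**Proposition 3.7.** *We have $k_2=k_3=0$ and $k_4=2$.*

*Proof.* Take an adaptive model. Near a point where $S$ has the largest number of nonzero entries, its zero pattern is constant. At that point, for $A$ in the span of the $\dot R_m$, put $w_{ij}=S_{ij}A_{ij}$.

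Suppose that $w=0$. For each pair $(i,j)$, either $A_{ij}=0$ or $S_{ij}$ vanishes locally. In the second case its derivative $-(SAS)_{ij}$ vanishes too. Hence $\operatorname{tr}(SASA)=0$, so $A=0$.

The linear map $A\mapsto w$ is thus injective. By (1.1), $w$ is hollow with zero row sums. Such matrices vanish for $p\le3$ and form a plane for $p=4$. Example 5.3 below shows that $k_4\ge2$. ∎

The trace of (1.1) is the derivative of $\log\det R$. For $p\geq5$, this is the only conservation law shared by all adaptive models.

**Proposition 3.8.** *In an adaptive model, $\det R(\theta)$ is locally constant. Conversely, let $p\ge5$. Every $C^2$ function on the positive definite correlation matrices that is locally constant along all adaptive models is a function of the determinant.*

The proof is in Appendix B. Since $I_p$ is the only correlation matrix with determinant one, no adaptive model contains the independence copula, even though (1.1) always holds there.

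## 4. Adaptive parameters

Consider now the unrestricted model, with $p\ge3$. A real $C^1$ function $\psi$ of $R$, with gradient $\dot\psi$, is *adaptive at $R$* if
$$
\dot\psi'I^{*-1}\dot\psi=\dot\psi'I^{-1}\dot\psi .
$$
The matrix of normal scores rank correlations is efficient in this model [Klaassen and Wellner (1997); SAW, Example 5.1]. Substituting it into an adaptive $\psi$ therefore attains the bound for known margins.

Define the *shift class* of $R$ as
$$
[R]=\{\operatorname{cor}((S+B)^{-1}): B\text{ diagonal},\ S+B\text{ positive definite}\}.
$$
Two correlation matrices are in the same class if and only if their inverses agree off the diagonal, up to a positive rescaling of the variables.

Let $\pi_{ij}=-S_{ij}/\sqrt{S_{ii}S_{jj}}$ be the partial correlations. When they are nonzero, the *tetrad ratios* are
$$
\frac{\pi_{ij}\pi_{lm}}{\pi_{il}\pi_{jm}}=\frac{S_{ij}S_{lm}}{S_{il}S_{jm}},\qquad i,j,l,m\text{ distinct}.
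$$

**Theorem 4.1.** *Let $\mathcal U$ be an open union of shift classes. A $C^1$ function $\psi$ on $\mathcal U$ is adaptive at every point if and only if it is constant on each class. In particular:*

(a) *If $\mathcal U$ is the set on which the partial correlations have given nonzero signs, then $\psi$ is adaptive everywhere if and only if it is a function of the tetrad ratios. Of these ratios, $p(p-3)/2$ are functionally independent.*

(b) *If $\mathcal U$ is the set of all positive definite correlation matrices, then only constants are adaptive everywhere.*

The proof rests on the orthogonality of the diagonal of a normal covariance matrix and the off-diagonal part of its inverse. This is familiar from mixed parametrizations of exponential families [Barndorff-Nielsen (1978)].

*Proof.* Identify the parameter directions with the hollow matrices. By (F1) and (2.1), the matrix $L=I-I^*$ is positive semidefinite with kernel
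$$
\mathcal H_R=\{A\text{ hollow}:\operatorname{diag}(SA)=0\}. \tag{4.1}
$$
The identity
$$
I^{*-1}-I^{-1}=I^{-1}(L+LI^{*-1}L)I^{-1}
$$
shows that $\psi$ is adaptive at $R$ if and only if $I^{-1}\dot\psi\in\mathcal H_R$. Equivalently, $d\psi$ vanishes on the orthocomplement of $\mathcal H_R$ within the hollow matrices.

For hollow $A$, we have $\langle A,RBR\rangle_R=\frac12\operatorname{tr}(AB)=0$. So (2.1) and (2.2) give
$$
\langle A,N_R(B)\rangle_R=-\tfrac12\operatorname{tr}(\tilde BSA).
$$
The map $B\mapsto\tilde B$ is invertible, since its matrix is the positive definite Hadamard square of $R$. The orthocomplement of $\mathcal H_R$ is therefore the range of $N_R$.

Now $N_R(B)$ is the derivative of $\operatorname{cor}((S-sB)^{-1})$ at $s=0$. Consider the map $B\mapsto\operatorname{cor}((S+B)^{-1})$ on its convex domain. At a point with image $\tilde R$, the matrix $S+B$ is a rescaling of $\tilde R^{-1}$, so the derivative of the map has the same range as $N_{\tilde R}$. Consequently, $\psi$ is adaptive at all points of $[R]$ if and only if it is constant on $[R]$.

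(a) For $R,\tilde R\in\mathcal U$, put $w_{ij}=\log(\tilde S_{ij}/S_{ij})$, $i\ne j$. The two matrices are in the same class if and only if $w_{ij}=c_i+c_j$ for some $c\in\mathbb R^p$. In that case their tetrad ratios agree.

Conversely, suppose that the tetrad ratios agree. Then $c_i=(w_{ij}+w_{il}-w_{jl})/2$ does not depend on the choice of distinct $j,l\ne i$, and $c_i+c_j=w_{ij}$.

The logarithms of the absolute tetrad ratios are thus linear forms in $(\log|S_{ij}|)_{i<j}$ with a common kernel of dimension $p$. They are invariant under rescaling, and the off-diagonal entries of a precision matrix vary freely. Their rank is therefore $\binom p2-p$.

(b) As $s\to\infty$, we have $\operatorname{cor}((S+sI_p)^{-1})\to I_p$. By continuity, $\psi(R)=\psi(I_p)$. ∎

The same invariance governs the pseudo-likelihood estimator. The precision matrices compatible with a model form the immersed manifold
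$$
\mathcal K=\{DS(\theta)D:\theta\in\Theta,\ D\text{ positive diagonal}\}.
$$
Say that the model *leaves the diagonal free* if every tangent space of $\mathcal K$ contains all diagonal matrices. Locally, $\mathcal K$ is then defined by equations in the off-diagonal entries alone. Where the partial correlations are nonzero, such a model restricts only the adaptive parameters of Theorem 4.1.

**Corollary 4.2.** *If a model leaves the diagonal free, then the pseudo-likelihood estimator is efficient at every $\theta$. The converse holds for all models in which the matrices $\operatorname{diag}(\dot R_mS)$ span the diagonal matrices at every $\theta$.*

*Proof.* By scale invariance, it suffices to consider the tangent space of $\mathcal K$ at $S$. It consists of the matrices $SAS$ with $A\in\operatorname{span}(\dot R_1,\dots,\dot R_k)+\mathcal V_R$. It contains $B$ if and only if $RBR$ belongs to this sum, that is, if and only if $N_R(B)$ lies in the span of the $\dot R_m$. Both claims now follow from (F2). ∎

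Corollaries 3.3 and 4.2 cover the two extreme cases of (F2), in which the matrices $\operatorname{diag}(\dot R_mS)$ span a space of dimension $0$ or $p$.

## 5. Examples

**Example 5.1 (Phase of a complex correlation).** Let $p=4$, fix $0<h<1$, and for $|\theta|<\pi$ put
$$
R_{12}=R_{34}=0,\qquad R_{13}=R_{24}=h\cos\theta,\qquad R_{23}=-R_{14}=h\sin\theta.
$$
The eigenvalues are $1\pm h$, each of multiplicity two. This is (3.1) with $q=2$, $\Psi=(1-h)I_4$ and $t=2h/(1-h)$.

In terms of the normal scores rank correlations $\hat r_{ij}$, the pseudo-likelihood estimator is
$$
\hat\theta_n=\arg\{(\hat r_{13}+\hat r_{24})+\mathrm i(\hat r_{23}-\hat r_{14})\}.
$$
By (3.3), its asymptotic variance is $(1-h^2)/(2h^2)$ at every $\theta$. No regular estimator does better, even with known margins.

**Example 5.2 (Balanced circumplex).** Circumplex models place the variables at angles $\phi_1,\dots,\phi_p$ on a circle [Browne (1992)]. Fix $0<h<1$, and let
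$$
R_{jl}=h\cos(\phi_j-\phi_l)\quad(j\ne l),\qquad \sum_je^{2\mathrm i\phi_j}=0.
$$
This is (3.1) with $q=2$, $\Psi=(1-h)I_p$ and $t=hp/\{2(1-h)\}$. Near an irreducible configuration, it is an adaptive model with $p-3$ parameters.

**Example 5.3 (Transitive symmetry).** Suppose that all $R(\theta)$ are invariant under a transitive group of permutations of the variables, as circulant matrices are. Then $S\dot R_m$ has a constant diagonal. The model is therefore adaptive if and only if $\det R(\theta)$ is locally constant.

For $p=4$, the constraints $R_{12}=R_{34}$, $R_{13}=R_{24}$ and $R_{14}=R_{23}$ define such a family, with three parameters. On it, $\log\det R$ is strictly concave, with its only critical point at $I_4$. Fixing $\det R\in(0,1)$ thus gives a smooth surface, any chart of which is an adaptive model with two parameters.

**Example 5.4 (Graphical and latent-variable models).** A Gaussian copula graphical model sets certain off-diagonal entries of the precision matrix to zero, so it leaves the diagonal free. By Corollary 4.2, the pseudo-likelihood estimator is efficient for every graph.

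The same holds, on their smooth parts, for the models of Chandrasekaran, Parrilo and Willsky (2012), in which the precision matrix is a matrix supported on a graph and the diagonal, minus a positive semidefinite matrix of given rank. The empty graph gives the factor models, for which SAW (Example 5.5) obtained efficiency by direct calculation.

## 6. Conclusion and extensions

Adaptivity in Gaussian copula models is not confined to isolated points. It holds throughout models that contain asymptotically half of all correlation parameters, and integrability rules out a larger fraction. In the unrestricted model, where no partial correlation vanishes, all but $p$ coordinates can be chosen so that they are estimated adaptively.

We have determined $\bar k_p$ for all $p$, but the exact value of $k_p$ only for $p\le4$. The two bounds in Theorem 3.1 differ by $p-1$. The lower one is not attained at $p=4$, where $k_4=2$ exceeds it, and we do not know whether it is sharp for large $p$. Nor do we know whether the model of Proposition 3.4 is essentially the only one that attains $\bar k_p$.

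Finally, our arguments rely on (F1), which reduces the unknown margins to $p$ scale parameters. For other copula families, the analogue of (1.1) is in general infinite-dimensional.

## Appendix A: Proof of Proposition 3.5

We use induction on $d$, the case $d=0$ being trivial. Let $d\ge1$. A *slice* is a $C^1$ submanifold of the parameter set. By the chain rule, the hypotheses hold for the restriction of $\Sigma$ to a slice, expressed in any chart.

*Part A: Reduction of the dimension.* Suppose that, along a slice, $\Sigma v$ is constant for every $v$ in a fixed subspace of dimension $s\ge1$. We claim that the slice has dimension at most $\lfloor(d-s)^2/4\rfloor$.

The hypotheses are invariant under
$$
(\Sigma,a_j,\alpha_j)\mapsto(G'\Sigma G,\ G^{-1}a_j,\ G'\alpha_j)
$$
for invertible $G$. Choose $G$ such that its first $s$ columns span the given subspace and $G'\Sigma G=I_d$ at one point of the slice. After this transformation, the first $s$ columns of $\Sigma$ are constant along the slice. By symmetry,
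$$
\Sigma=\begin{pmatrix}I_s&0\\0&\bar\Sigma\end{pmatrix}.
$$
Let $\bar a_j$ and $\bar\alpha_j$ consist of the last $d-s$ coordinates of $a_j$ and $\alpha_j$. Then $\sum_j\bar a_j\bar\alpha_j'=I_{d-s}$, the map $\bar\Sigma$ is an immersion, and (3.4) becomes $\bar\alpha_j'\bar\Sigma^{-1}\dot{\bar\Sigma}_m\bar a_j=0$. The claim follows from the induction hypothesis.

*Part B: Choice of two vectors.* Taking traces gives $\sum_j\alpha_j'a_j=d>0$. Fix $j$ with $c=\alpha_j'a_j\ne0$, and drop the index. Put $y=\Sigma a$ and $\eta=\Sigma^{-1}\alpha$. By (3.4),
$$
\eta'y=c,\qquad \eta'\dot y_m=0,\quad m=1,\dots,k. \tag{A.1}
$$

*Part C: The case in which $\eta$ is everywhere a multiple of $a$.* Write $\eta=\lambda a$. By (A.1), $\lambda=c/(a'\Sigma a)$, which is nonzero and $C^1$. We have $y=\alpha/\lambda$, so the second equation in (A.1) reads $c\lambda\,\partial(1/\lambda)/\partial\theta_m=0$. Hence $\Sigma a$ is constant on a ball. Part A, with $s=1$, gives $k\le\lfloor(d-1)^2/4\rfloor$.

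*Part D: The remaining case.* Shrink the parameter set so that $a$ and $\eta$ are linearly independent throughout. Shrink it further to a neighbourhood of a point where the derivative of $y$ has maximal rank, say $r$.

We apply the rank theorem for $C^1$ maps [Rudin (1976), Theorem 9.32]. It yields a slice $U_1$ of dimension $k-r$ on which $y$ equals a constant $y_0$ and the span of $\dot y_1,\dots,\dot y_k$ equals a fixed $r$-dimensional space $T$, the tangent space at $y_0$ of the image of $y$.

By (A.1), on $U_1$ we have $\eta\perp T$ and $\eta'y_0=c\ne0$. In particular, $y_0\notin T$. So $\eta$ takes its values in a fixed affine subspace of dimension $d-r-1$.

Apply the rank theorem again, to the restriction of $\eta$ to $U_1$, near a point of maximal rank. This gives a slice $U_0\subset U_1$ on which $\eta$ also equals a constant $\eta_0$, with
$$
\dim U_0\ge(k-r)-(d-r-1)=k-d+1.
$$
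On $U_0$, both $\Sigma a=y_0$ and $\Sigma\eta_0=\alpha$ are constant, and $a$ and $\eta_0$ are linearly independent. Part A, with $s=2$, gives
$$
k\le d-1+\lfloor(d-2)^2/4\rfloor=\lfloor d^2/4\rfloor .\qquad∎
$$

## Appendix B: Proof of Proposition 3.8

On the set of positive definite correlation matrices, consider the one-forms $\omega_j=(S\,dR)_{jj}$. Their common kernel at $R$ is the space $\mathcal H_R$ in (4.1), and $\sum_j\omega_j=d\log\det R$. This proves the first assertion. Now let $F$ be a function as in the second.

*Part A: A linear system.* For $B$ with diagonal entries $b_j$, we have
$$
\sum_jb_j\omega_j(A)=\sum_{i<j}(b_i+b_j)S_{ij}A_{ij}.
$$
The $\omega_j$ are therefore linearly independent on the open set $\mathcal O$ where the graph of the nonzero off-diagonal entries of $S$ is connected and not bipartite.

On $\mathcal O$, every nonzero vector in $\mathcal H_R$ extends to a smooth local vector field with values in $\mathcal H$. A short integral curve of this field is an adaptive model. Hence $dF$ vanishes on $\mathcal H_R$, so that $dF=\sum_jb_j\omega_j$ on $\mathcal O$, with $C^1$ coefficients $b_j$.

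We have $d\omega_j(A,C)=(SCSA-SASC)_{jj}$. Restricting the identity $d(dF)=0$ to $\mathcal H_R$ gives
$$
\operatorname{tr}\bigl((SB-BS)ASC\bigr)=0\qquad\text{for all }A,C\in\mathcal H_R. \tag{B.1}
$$

*Part B: Generically, only scalar matrices solve (B.1).* Choose $R\in\mathcal O$ such that the graph of $S$ is the cycle on $1,\dots,5$, with any further vertices joined to vertex $1$ only. For each edge $\{i,j\}$, there is a third vertex $l$ adjacent to neither $i$ nor $j$.

The matrices $A=e_je_l'+e_le_j'$ and $C=e_le_i'+e_ie_l'$ belong to $\mathcal H_R$. For these, (B.1) becomes
$$
S_{ll}S_{ij}(b_j-b_i)=0.
$$
As the graph is connected, $B$ is scalar.

By Cramer's rule, $\mathcal H_R$ has a basis that depends rationally on $R$ and is regular at this point. So (B.1) is a linear system in $B$ with rational coefficients. It is always solved by the scalar matrices, and it has rank $p-1$ at one point. It therefore has rank $p-1$ outside the zero set of a nonzero polynomial.

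*Part C: Conclusion.* It follows that $dF\wedge d\log\det R=0$ on a dense set, and hence everywhere. The function $\log\det R$ is strictly concave on a bounded convex set, is maximal at $I_p$, and tends to $-\infty$ at the boundary. Its level sets other than $\{I_p\}$ are thus regular hypersurfaces homeomorphic to spheres, and so are connected. On each of them, $F$ is constant. ∎
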